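# Weak sharp minima: a short proof of the Burke–Deng characterization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Burke and Deng characterized weak sharp minima of a convex program by normal cone inclusions and by lower bounds on directional derivatives, assuming a weak addition formula for subdifferentials. We give a short, self-contained proof under the same formula. Their first four conditions are linked by one cycle of implications and one elementary iteration. No variational principle, conjugate function or calculus of the distance function is used. The published statement needs two corrections. Recovering weak sharpness in a normed space requires an additional hypothesis, and completeness of the solution set suffices. In an infinite dimensional Hilbert space, one of the inclusions requires a closure. We give counterexamples to both uncorrected assertions and determine exactly when the closure can be omitted.

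**Keywords:** weak sharp minima, normal cone inclusion, tangent cone, completeness, error bounds

## 1. Introduction

Throughout, $X$ is a real normed space, $S\subset X$ is closed and convex, and $f:X\to\mathbb R\cup\{+\infty\}$ is convex and lower semi-continuous. We assume that $m=\inf_S f$ is finite and attained, and write $\bar S=\arg\min_S f$. This closed convex set is a set of *weak sharp minima* for $f$ over $S$ with modulus $\alpha>0$ if

$$f(y)\ge m+\alpha\operatorname{dist}(y\mid\bar S)\qquad\forall y\in S.\tag{1}$$

The term is due to Ferris (1988), who extended the sharp minima of Cromme (1978) and Polyak (1979). Burke and Ferris (1993) characterized (1) in finite dimensions. Our subject is the infinite dimensional version, Theorem 2.3 of Burke and Deng (2002). Its proof passes through support functions, lower semi-continuous hulls of directional derivatives, and an appendix of duality results.

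The main difficulty is that a point need not have a nearest point in $\bar S$. The Banach space arguments known to us overcome this with the theorem of Bishop and Phelps (1963), the principle of Ekeland (1974), or a consequence of these. See Zălinescu (2002), Section 3.10, and the approximate projection results of Ng and Yang (2004) and Li, Ng and Zheng (2007). Ekeland's principle also underlies the error bound criteria of Azé and Corvellec (2004), Cuong and Kruger (2020) and Han (2026).

We depart from these treatments in three ways. First, we handle the lack of nearest points directly, by an iteration whose analysis needs only the triangle inequality. No perturbed minimization problem is introduced, so no sum rule is needed to analyze one. Secondly, we arrange the implications in cycles, so that the primal and dual conditions are connected by a single use of the Hahn–Banach theorem. Thirdly, we correct the statement, which is false as published in two respects:

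- In an incomplete space, the derivative and normal cone conditions need not imply (1). We prove that they do whenever $\bar S$ is complete, hence in every Banach space.
- In an infinite dimensional Hilbert space, (1) need not imply Statement 6 of the theorem. We prove the equivalence with a closure inserted, and identify exactly when the published form holds.

All the other assertions of the theorem are proved as published, with the same modulus. The proof occupies Section 2, and the counterexamples are in Section 3.

The geometric fact behind Theorem 2.1 below is a known consequence of the Bishop–Phelps theorem, and is close to the drop theorem of Daneš (1972). The iteration that proves it also has precedents. Its update has the form used by Frank and Wolfe (1956), with a step rule in the spirit of Armijo (1966). Taking long steps and obtaining a contradiction at the limit point is the method of Ivanov and Zlateva (2016); the closest argument we know is Lemma 5.2 of Hamamdjiev, Ivanov and Zlateva (2024). Here convexity lets us index the steps by integers and simply take the least one that works.

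Our notation is that of Burke and Deng. The closed unit ball of $X^*$ is $\mathbb B^\circ$, the norm and weak\* closures are $\operatorname{cl}$ and $\operatorname{cl}^*$, and $\psi_C$ is the indicator function of $C$. The polar of a cone $K$ is $K^\circ=\{z\mid\langle z,v\rangle\le0\ \forall v\in K\}$. For a convex set $C$ and $x\in C$, the tangent and normal cones are

$$T_C(x)=\operatorname{cl}\bigcup_{t>0}t(C-x)=\operatorname{cl}\bigcup_{k=1}^{\infty}k(C-x),\qquad N_C(x)=T_C(x)^\circ.\tag{2}$$

The two unions agree because $t(C-x)$ increases with $t$. A Hilbert space is identified with its dual, and $P(y\mid C)$ denotes the projection of $y$ onto a closed convex set $C$ in such a space.

## 2. Fundamental results

Set $f_0=f+\psi_S$. The *weak addition formula* at $x\in\bar S$ is

$$\partial f_0(x)=\operatorname{cl}^*\big(\partial f(x)+N_S(x)\big).\tag{3}$$

We call it *exact* if it holds without the closure.

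For $x\in\bar S$, convexity gives $f'(x;d)=\inf_{t>0}[f(x+td)-m]/t$. Taking $t=1$, we get

$$f'(x;y-x)\le f(y)-m.\tag{4}$$

Moreover, for any cone $K\subset X$,

$$\langle z,d\rangle\le f'(x;d)\qquad\forall d\in K,\ z\in\operatorname{cl}^*\big(\partial f(x)+K^\circ\big).\tag{5}$$

Indeed, (5) holds for $z\in\partial f(x)+K^\circ$ by the definitions, and $\langle\cdot,d\rangle$ is weak\* continuous.

We begin with a primal characterization, in which $\bar S$ is replaced by its tangent cones. It does not require (3).

**THEOREM 2.1** *Inequality (1) implies*

$$f(y)\ge m+\alpha\operatorname{dist}\big(y-x\mid T_{\bar S}(x)\big)\qquad\forall x\in\bar S,\ y\in S.\tag{6}$$

*If $\bar S$ is complete, then (6) implies (1).*

*Proof.* The first assertion holds because $\bar S-x\subset T_{\bar S}(x)$.

Assume (6). Fix $y\in S$ with $f(y)<\infty$, and let $r>(f(y)-m)/\alpha$. It suffices to show that $\operatorname{dist}(y\mid\bar S)\le r$. Place the origin at $y$, and suppose instead that $\delta=\operatorname{dist}(0\mid\bar S)-r>0$. By (6) and (2), for every $x\in\bar S$ there are an integer $k\ge1$ and a point $u\in\bar S$ such that

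$$\|x+k(u-x)\|<r.\tag{7}$$

Start at any $x_0\in\bar S$. Given $x_n$, let $k_n$ be the *least* $k$ for which (7) can be satisfied with $x=x_n$, and let $x_{n+1}$ be a corresponding $u$. Then

$$x_{n+1}=\Big(1-\frac1{k_n}\Big)x_n+\frac1{k_n}\,b_n\qquad\text{for some } b_n \text{ with }\|b_n\|<r.$$

Since $\|x_n\|\ge r+\delta$, the triangle inequality gives

$$\|x_{n+1}\|\le\|x_n\|-\frac{\delta}{k_n},\qquad\|x_{n+1}-x_n\|\le\frac{\|x_n\|+r}{k_n}\le\frac{\|x_0\|+r}{k_n}.$$

By the first estimate, $\sum_n1/k_n<\infty$, so $k_n\to\infty$. By the second, $(x_n)$ is then Cauchy, and so converges to some $x\in\bar S$. Choose $k$ and $u$ satisfying (7) at this $x$. The inequality is strict, so the same $k$ and $u$ satisfy it at $x_n$ for all large $n$. Hence $k_n\le k$ for all large $n$, a contradiction. ■

We can now prove the characterization. Statements 1–7 are numbered as in Burke and Deng (2002), and 6′ is the corrected form of Statement 6. When $X$ is a Hilbert space and $x\in\bar S$, we abbreviate

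$$K(x)=T_S(x)\cap N_{\bar S}(x),\qquad D(x)=\partial f(x)+K(x)^\circ.$$

**THEOREM 2.2** *Let $\alpha>0$, and suppose that (3) holds at each point of $\bar S$. Consider the statements below, of which 5, 6, 6′ and 7 apply only to Hilbert spaces.*

1. *Inequality (1) holds.*
2. *$\alpha\mathbb B^\circ\cap N_{\bar S}(x)\subset\operatorname{cl}^*(\partial f(x)+N_S(x))$ whenever $x\in\bar S$.*
3. *$f'(x;d)\ge\alpha\operatorname{dist}(d\mid T_{\bar S}(x))$ whenever $x\in\bar S$ and $d\in T_S(x)$.*
4. *$\alpha\mathbb B^\circ\cap\bigcup_{x\in\bar S}N_{\bar S}(x)\subset\bigcup_{x\in\bar S}\operatorname{cl}^*(\partial f(x)+N_S(x))$.*
5. *$f'(x;d)\ge\alpha\|d\|$ whenever $x\in\bar S$ and $d\in K(x)$.*
6. *$\widehat\alpha\mathbb B^\circ\subset D(x)$ whenever $x\in\bar S$ and $0\le\widehat\alpha<\alpha$.*

   6′. *$\alpha\mathbb B^\circ\subset\operatorname{cl}D(x)$ whenever $x\in\bar S$.*
7. *$f'(p;y-p)\ge\alpha\operatorname{dist}(y\mid\bar S)$ whenever $y\in S$ and $p=P(y\mid\bar S)$.*

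*Then the following hold.*

*(a) In any normed space, Statements 2, 3 and 4 are equivalent to one another and to (6), and they follow from Statement 1.*

*(b) If $\bar S$ is complete, in particular if $X$ is a Banach space, then Statements 1–4 are equivalent.*

*(c) If $X$ is a Hilbert space, then Statements 1–5, 6′ and 7 are equivalent.*

*(d) If $X$ is a Hilbert space, then Statement 6 holds if and only if 6′ holds and every $D(x)$, $x\in\bar S$, has nonempty interior. The interior condition can be dropped if $X$ is finite dimensional, or if (3) is exact on $\bar S$. In the latter case 6′ even gives $\alpha\mathbb B^\circ\subset D(x)$ for all $x\in\bar S$.*

**REMARKS**

1. Besides the Hahn–Banach theorem, we use only textbook facts, and only in (c) and (d). The projection $p=P(y\mid C)$ exists and satisfies $y-p\in N_C(p)$. A convex set has the same weak and norm closures. A convex set $D$ satisfies $\operatorname{int}\operatorname{cl}D=\operatorname{int}D$ if it has nonempty interior or lies in a finite dimensional space.
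2. The passage from $u$ to $x$ in [4 ⇒ 3] shortens the argument of Lemma 2.1 in Burke and Ferris (1993). The use of projections in [5 ⇒ 7 ⇒ 1] follows that paper and Burke and Deng (2002). The splitting in [2 ⇒ 6′] is the decomposition of Moreau (1965).

*Proof.* By Theorem 2.1, parts (a) and (b) follow from the cycle (6) ⇒ 2 ⇒ 4 ⇒ 3 ⇒ (6).

[Inequality (6) ⇒ 2]: Let $z\in\alpha\mathbb B^\circ\cap N_{\bar S}(x)$ and $y\in S$. For every $v\in T_{\bar S}(x)$,

$$\langle z,y-x\rangle\le\langle z,y-x-v\rangle\le\alpha\|y-x-v\|.$$

Taking the infimum over $v$ and using (6) gives $\langle z,y-x\rangle\le f(y)-m$. Thus $z\in\partial f_0(x)$, and (3) applies.

[2 ⇒ 4]: Take the union over $x\in\bar S$.

[4 ⇒ 3]: Let $x\in\bar S$ and $d\in T_S(x)$. The function $\rho=\alpha\operatorname{dist}(\cdot\mid T_{\bar S}(x))$ is sublinear, so the Hahn–Banach theorem gives a linear functional $z\le\rho$ with $\langle z,d\rangle=\rho(d)$. Since $\rho\le\alpha\|\cdot\|$ and $\rho$ vanishes on $T_{\bar S}(x)$, we have $z\in\alpha\mathbb B^\circ\cap N_{\bar S}(x)$. By Statement 4 and (3), $z\in\partial f_0(u)$ for some $u\in\bar S$. As $\langle z,u-x\rangle\le0$,

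$$\langle z,y-x\rangle\le\langle z,y-u\rangle\le f_0(y)-m\qquad\forall y\in X.$$

So $z\in\partial f_0(x)$. Now (3) and (5), with $K=T_S(x)$, give $\rho(d)=\langle z,d\rangle\le f'(x;d)$.

[3 ⇒ inequality (6)]: Take $d=y-x$ and use (4).

From now on $X$ is a Hilbert space. Since 1 ⇒ 2, part (c) follows from the chain 2 ⇒ 6′ ⇒ 5 ⇒ 7 ⇒ 1.

[2 ⇒ 6′]: Let $x\in\bar S$ and $\|w\|\le\alpha$, and put $z=P(w\mid N_{\bar S}(x))$. Then $\langle w-z,v-z\rangle\le0$ for all $v\in N_{\bar S}(x)$. The choice $v=0$ gives $\|z\|\le\|w\|\le\alpha$. The choices $v\in z+N_{\bar S}(x)$ give $w-z\in N_{\bar S}(x)^\circ\subset K(x)^\circ$. The convex cone $K(x)^\circ$ also contains $N_S(x)$. Therefore Statement 2, applied to $z$, yields

$$w\in\operatorname{cl}^*\big(\partial f(x)+N_S(x)\big)+(w-z)\subset\operatorname{cl}^*D(x)=\operatorname{cl}D(x).\tag{8}$$

[6′ ⇒ 5]: For $0\ne d\in K(x)$, apply (5) with $K=K(x)$ and $z=\alpha d/\|d\|$. The case $d=0$ is trivial.

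[5 ⇒ 7]: We have $y-p\in K(p)$ and $\|y-p\|=\operatorname{dist}(y\mid\bar S)$.

[7 ⇒ 1]: Use (4) with $x=p$.

It remains to prove (d). Statement 6 says that the convex set $D(x)$ contains the open ball of radius $\alpha$ about the origin, and 6′ says the same of $\operatorname{cl}D(x)$. So 6 implies both 6′ and the interior condition. Conversely, 6′ implies 6 whenever $\operatorname{int}\operatorname{cl}D(x)=\operatorname{int}D(x)$ for all $x\in\bar S$, which is so under the interior condition or in finite dimensions. Finally, suppose that (3) is exact and 6′ holds. Then Statement 2 holds by (c), and the closures in (8) can be omitted. Thus $\alpha\mathbb B^\circ\subset D(x)$. ■

## 3. Necessity of the two corrections

The following examples are not used in the proof. They show that the published statement cannot be retained unchanged.

Burke and Deng rely on the identity

$$\operatorname{dist}(y\mid C)=\sup_{x\in C}\operatorname{dist}\big(y\mid x+T_C(x)\big),$$

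which is Part 4 of their Theorem A.1. Its derivation replaces a supremum over functionals that attain their maximum on $C$ by a supremum over the whole dual ball. In an incomplete space, however, no nonzero functional need attain its maximum on $C$. Such supportless sets were studied by Klee (1958), Borwein and Tingley (1985) and Fonf (1994). We use an explicit one.

**EXAMPLE 3.1** (Statements 2–4 need not imply Statement 1.) Let $X$ be the space of finitely supported real sequences with the $\ell^2$ norm and unit vectors $e_n$. Put

$$q(x)=\sum_{n\ge1}|4^nx_n-2^{-n}|,\qquad C=\{x\in X\mid q(x)\le1\}.$$

The function $q$ is convex and lower semi-continuous, so $C$ is closed and convex. It contains $0$ but not $e_1$.

Let $x\in C$, $d\in X$ and $\epsilon>0$. Choose $n$ beyond the supports of $x$ and $d$, and so large that $4^n\epsilon\ge\sum_j4^j|d_j|$. For $0<t\le8^{-n}/\epsilon$,

$$q\big(x+t(d+\epsilon e_n)\big)\le q(x)+t\sum_j4^j|d_j|-t4^n\epsilon\le1.$$

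Thus $d+\epsilon e_n\in T_C(x)$, and so $\operatorname{dist}(d\mid T_C(x))\le\epsilon$. It follows that $T_C(x)=X$ and $N_C(x)=\{0\}$ for every $x\in C$.

Take $S=X$ and $f=\operatorname{dist}(\cdot\mid C)^2$. Then $\bar S=C$ and (3) is exact. Since $0\in\partial f(x)$ on $C$, Statement 2 holds for every $\alpha>0$, and hence so do Statements 3 and 4. But $\operatorname{dist}(\cdot\mid C)$ takes arbitrarily small positive values on the segment $[0,e_1]$. So (1) fails for every $\alpha>0$.

The published proof of Statement 6 uses the equality $\operatorname{int}\operatorname{cl}D(x)=\operatorname{int}D(x)$, which can fail in infinite dimensions.

**EXAMPLE 3.2** (Statement 1 need not imply Statement 6.) Let $X=\ell^2\times\ell^2$, and define $A:\ell^2\to\ell^2$ by $(Au)_n=u_n/n$. This operator is self-adjoint and injective, and its range is dense and proper. Put

$$S=\ell^2\times\{0\},\qquad M=\{(u,Au)\mid u\in\ell^2\},\qquad f=\psi_M.$$

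Since $M\cap S=\{0\}$, we have $\bar S=\{0\}$ and $f_0=\psi_{\{0\}}$, so (1) holds for every $\alpha>0$. Furthermore,

$$\partial f(0)+N_S(0)=\{(-Av,v)\mid v\in\ell^2\}+\big(\{0\}\times\ell^2\big)=A(\ell^2)\times\ell^2.$$

This subspace is dense in $X=\partial f_0(0)$, so (3) holds. Since $K(0)=S$, the same subspace equals $D(0)$. Being proper, it contains no ball of positive radius. Hence Statement 6 fails for every $\alpha>0$.

## References

ARMIJO, L. (1966) Minimization of functions having Lipschitz continuous first partial derivatives. *Pacific J. Math.*, **16**, 1–3.

AZÉ, D. and CORVELLEC, J.-N. (2004) Characterizations of error bounds for lower semicontinuous functions on metric spaces. *ESAIM Control Optim. Calc. Var.*, **10**, 409–425.

BISHOP, E. and PHELPS, R.R. (1963) The support functionals of a convex set. *Proc. Sympos. Pure Math.*, **7**, 27–35.

BORWEIN, J.M. and TINGLEY, D.W. (1985) On supportless convex sets. *Proc. Amer. Math. Soc.*, **94**, 471–476.

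BURKE, J.V. and DENG, S. (2002) Weak sharp minima revisited, Part I: basic theory. *Control and Cybernetics*, **31**, 439–469.

BURKE, J.V. and FERRIS, M.C. (1993) Weak sharp minima in mathematical programming. *SIAM J. Control Optim.*, **31**, 1340–1359.

CROMME, L. (1978) Strong uniqueness. *Numer. Math.*, **29**, 179–193.

CUONG, N.D. and KRUGER, A.Y. (2020) Error bounds revisited. arXiv:2012.03941.

DANEŠ, J. (1972) A geometric theorem useful in nonlinear functional analysis. *Boll. Un. Mat. Ital.*, **6**, 369–375.

EKELAND, I. (1974) On the variational principle. *J. Math. Anal. Appl.*, **47**, 324–353.

FERRIS, M.C. (1988) *Weak Sharp Minima and Penalty Functions in Mathematical Programming.* PhD thesis, University of Cambridge.

FONF, V.P. (1994) On supportless convex sets in incomplete normed spaces. *Proc. Amer. Math. Soc.*, **120**, 1173–1176.

FRANK, M. and WOLFE, P. (1956) An algorithm for quadratic programming. *Naval Res. Logist. Quart.*, **3**, 95–110.

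HAMAMDJIEV, M., IVANOV, M. and ZLATEVA, N. (2024) A primal approach to the Clarke–Ledyaev inequality. arXiv:2412.15640.

HAN, Y. (2026) Global and local error bounds: characterizations via directional derivatives and tangent cones. arXiv:2607.29004.

IVANOV, M. and ZLATEVA, N. (2016) Long orbit or empty value principle, fixed point and surjectivity theorems. *C. R. Acad. Bulgare Sci.*, **69**, 553–562.

KLEE, V.L. (1958) Extremal structure of convex sets. II. *Math. Z.*, **69**, 90–104.

LI, G., NG, K.F. and ZHENG, X.Y. (2007) Unified approach to some geometric results in variational analysis. *J. Funct. Anal.*, **248**, 317–343.

MOREAU, J.J. (1965) Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France*, **93**, 273–299.

NG, K.F. and YANG, W.H. (2004) Regularities and their relations to error bounds. *Math. Program.*, **99**, 521–538.

POLYAK, B.T. (1979) *Sharp Minima.* Institute of Control Sciences Lecture Notes, Moscow.

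ZĂLINESCU, C. (2002) *Convex Analysis in General Vector Spaces.* World Scientific.
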